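\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbf{C}}
\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\def\al{\alpha}
\def\la{\lambda}
\def\pa{\partial}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{On which compact manifolds can a quantum filter be a Brownian motion?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov's theory of dynamic quantum games rests on homodyne detection schemes under which the filtered pure state is exactly a Brownian motion (BM) on a complex projective space or a torus. We ask which other compact manifolds of pure states can appear in this way. For a finite-dimensional system watched by ideal detectors with self-adjoint coupling operators we obtain a complete list. The compact connected invariant manifolds on which the filter is nondegenerate are the products of orbits of coherent states, members of five classical series, and two exceptional manifolds of dimensions $16$ and $27$. Each of them carries a filter that is the BM of a homogeneous metric. No sphere of dimension above two is among them. The BM of the induced Fubini--Study metric occurs exactly on products of Hermitian symmetric spaces and real minuscule varieties of types $A$, $D$, $E$, in their standard embeddings, and the scheme producing it is essentially unique. If arbitrary couplings are allowed, the manifolds that occur are, up to diffeomorphism, exactly the homogeneous spaces of compact Lie groups.
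\end{abstract}

\section{Introduction}

A quantum system under continuous homodyne detection is described by Belavkin's filtering equation \cite{Bel}, \cite{BHJ}, which defines a diffusion on the projective space of pure states. Kolokoltsov \cite{Kol} noticed that for certain coupling operators this diffusion is exactly a Brownian motion. The Pauli matrices give the BM on the Bloch sphere, the Gell-Mann matrices give the BM on a complex projective space, and diagonal anti-Hermitian matrices give the BM on a torus. In all these cases the equation also keeps its form when the output process is replaced by the innovation process. He then developed drift control and games for the BM on an arbitrary compact Riemannian manifold. This theory is much wider than the stock of quantum examples to which it was applied, and so one is led to ask which compact manifolds a homodyne detection can actually produce.

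We answer this question for finite-dimensional systems and ideal detectors. If the couplings are arbitrary, all homogeneous spaces of compact Lie groups occur and, up to diffeomorphism, nothing else does. They can all be obtained with anti-Hermitian couplings, for which the output is pure noise. The main case is therefore that of self-adjoint couplings, when the detectors measure observables. Here the answer is far more rigid, and we find all the manifolds together with their embeddings. Besides the orbits of coherent states, the list contains the real Grassmannians, the groups $SO(n)$, three further classical series, and two manifolds attached to $E_6$ and $E_7$. It contains no sphere $S^m$ with $m\ge 3$, no quaternionic projective space, and no simply connected compact Lie group. We also decide when the filter can be the BM of the induced Fubini--Study metric, and find all self-adjoint schemes for which it is.

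The rigidity has a simple source. Measuring observables $L_j$ moves the state along the gradients of their expectations, but it also creates a drift generated by the operator $\sum L_j^2$. Many manifolds are preserved by the gradients, and few by this drift. After averaging, the condition on the drift says that a partial Casimir operator is a scalar. One identity (Proposition \ref{propidentity}) turns this into a condition on roots that can be solved completely.

Several ingredients and examples are known. Khasin and Kosloff \cite{KK} showed that the isotropic measurement of a compact semisimple algebra of observables singles out the generalized coherent states; see also \cite{BVO} and \cite{Jac}. This corresponds to the first row of our table. It is also known that measurements of fermionic bilinears preserve Gaussian states \cite{Bra}, and a scheme with both self-adjoint and anti-Hermitian couplings preserving the real states is used in \cite{HZL}. The Gell-Mann scheme was studied further in \cite{Kol26} and \cite{MNM}. Lie algebraic tests for the confinement of a given filter to a manifold were developed in \cite{SR} (with a full analysis for a qubit) and \cite{SER}. On the geometric side, our manifolds are special real flag manifolds, or $R$-spaces \cite{Nag}, \cite{TK}, and the construction of a BM from gradient fields is classical \cite{Elw}. The present results go in the converse direction: neither a symmetry nor a scheme is given in advance, and both are derived from the existence of the invariant manifold. We know of no earlier classification of this kind.

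The paper is arranged as follows. Section \ref{secprer} fixes the notation, and Section \ref{secmain} states the two main theorems. In Section \ref{secred} we reduce the problem to one about Casimir operators, which is solved in Section \ref{seccas}. Sections \ref{secBM} and \ref{secFS} construct the Brownian schemes and complete the proofs. Examples and the consequences for games are given in Section \ref{secgames}, arbitrary couplings are treated in Section \ref{secgeneral}, and Section \ref{conc} lists some open questions.

\section{Prerequisites: filtering, invariant manifolds and restricted roots}
\label{secprer}

Let $V=\C^d$, with the scalar product $(u,v)$ linear in $v$, and let $PV$ be its projective space. For a unit vector $v$ and $x=[v]$ we write $\langle A\rangle_x=(v,Av)$ and identify $T_xPV$ with $v^\perp$. The Fubini--Study metric is then $\re(\cdot,\cdot)$. The flow $e^{tA}$ of an operator $A$ defines on $PV$ the vector field
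\[
X_A(x)=Av-\langle A\rangle_x v .
\]

A {\it scheme} consists of a self-adjoint Hamiltonian $H$ and finitely many coupling operators $L_1,\dots,L_N$, all independent of time. The linear filtering equation for ideal detectors is
\[
d\chi=-\Bigl[iH+\frac12\sum_jL_j^*L_j\Bigr]\chi\,dt+\sum_jL_j\chi\,dY^j_t .
\]
In the Stratonovich form it gives, for $x_t=[\chi_t]$,
\begin{equation}
\label{eqstrat}
dx=-X_D\,dt+\sum_jX_{L_j}\circ dY^j_t,\qquad D=iH+\frac12\sum_j(L_j^*L_j+L_j^2).
\end{equation}
Under the physical probability the innovations $dY^j-\langle L_j+L_j^*\rangle\,dt$ form a standard Wiener process. Hence the generator $\G$ of the filter, and the generator $\G_{out}$ obtained when $Y$ itself is a Wiener process, are
\begin{equation}
\label{eqgen}
\G_{out}=\frac12\sum_jX_{L_j}^2-X_D,\qquad
\G=\G_{out}+\sum_j\langle L_j+L_j^*\rangle X_{L_j}.
\end{equation}
The BM of a Riemannian metric $g$ is the diffusion generated by $\frac12\Delta_g$.

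Throughout, $M\subset PV$ is a compact connected smooth submanifold of positive dimension, without boundary. It is {\it invariant} if the filter started at any point of $M$ stays in $M$. We call $M$ a {\it state manifold} of the scheme if it is invariant and the filter is nondegenerate on it, that is, the vectors $X_{L_j}(x)$ span $T_xM$ for every $x\in M$. Put
\[
\fs(M)=\{A:\ X_A \text{ is tangent to } M\}=\{A:\ e^{tA}M=M \text{ for all } t\in\R\}.
\]
This is a real Lie algebra containing $\C\1$. The following criterion is standard.

\begin{prop}
\label{propinv}
$M$ is invariant if and only if $D$ and all $L_j$ belong to $\fs(M)$.
\end{prop}

\begin{proof}
If the fields are tangent to $M$, equation \eqref{eqstrat} can be solved on $M$. Conversely, let $M$ be invariant and let a smooth function $f$ vanish on $M$. Then $f(x_t)=0$, so its quadratic variation and its drift vanish. This gives $X_{L_j}f=0$ and $\G f=0$ on $M$. As $f$ is arbitrary, the fields $X_{L_j}$ are tangent to $M$. Therefore $X_{L_j}^2f=0$ on $M$, and so $X_Df=0$ on $M$.
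\end{proof}

A scheme is {\it self-adjoint} if $L_j^*=L_j$ for all $j$. Then $D=iH+\sum L_j^2$. If $M$ is invariant, its linear span is preserved by $L_j$ and $D$, and hence by $H$. So there is no loss in assuming that $M$ is {\it full}, meaning that it spans $V$. Adding real constants to the $L_j$ does not change $\G$, and we shall always take the couplings of a self-adjoint scheme to be traceless.

We now recall some structure theory, for which we refer to \cite{Hel} and \cite{Kna}. On operators we use the real scalar product $A\cdot B=\re\tr(A^*B)$, with the norm $|A|$. Let $\fg$ be a real Lie algebra of traceless operators that is closed under $A\mapsto A^*$. Then $\fg=\fk\oplus\fp$, where $\fk$ consists of the anti-Hermitian and $\fp$ of the self-adjoint elements. Let $G$ and $K$ be the connected linear groups with Lie algebras $\fg$ and $\fk$. Choose a maximal commutative subspace $\fa\subset\fp$. Then
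\[
\fg=\fm\oplus\fa\oplus\bigoplus_\al\fg_\al,\qquad V=\bigoplus_\mu V_\mu ,
\]
where $\fm$ is the centralizer of $\fa$ in $\fk$, and the restricted roots $\al$ and the weights $\mu$ lie in $\fa^*$. We have $\fg_\al^*=\fg_{-\al}$, and we write $m_\al=\dim_\R\fg_\al$. Fix $A_0\in\fa$ separating the weights, call $\al$ positive if $\al(A_0)>0$, and let $\fn$ and $\bar\fn$ be the sums of the positive and of the negative root spaces. Let $\la$ be the weight with the largest value at $A_0$, so that $\fn V_\la=0$. Letting $t\to+\infty$ in $e^{tA_0}x$, we see that
\begin{equation}
\label{eqlimit}
\text{every closed $G$-invariant subset of $PV$ that spans $V$ meets $PV_\la$.}
\end{equation}

We call $\fg$ {\it proximal} if it is semisimple without compact ideals, acts irreducibly on $V$, and $\dim_\C V_\la=1$. In this case let $v$ be a unit vector in $V_\la$, and put
\[
x_0=[v],\qquad M(\fg)=Gx_0=Kx_0 .
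\]
The last equality follows from the Iwasawa decomposition. The group $K$ is compact, so $M(\fg)$ is a compact full submanifold. If $\fg=\bigoplus\fg_i$ is the decomposition into simple ideals, then $V=\bigotimes V_i$ as a Hilbert space, each $\fg_i$ is proximal on $V_i$, and $M(\fg)$ is the {\it Segre product} of the $M(\fg_i)$. That is, it consists of the states $[v_1\otimes\dots\otimes v_r]$ with $[v_i]\in M(\fg_i)$. Conversely, a sum of proximal algebras is proximal on the tensor product.

Let $\fg$ be proximal and let $\al$ be a positive root. Choose an orthonormal basis $F_1,\dots,F_{m_\al}$ of $\fg_{-\al}$ and put $E_k=F_k^*$. Let $h_\al\in\fa$ be the vector dual to $\al$, and put $\ell_\al=\la(h_\al)=\la\cdot\al$. For $A\in\fa$ we have $A\cdot[E_j,F_k]=\al(A)\delta_{jk}$, and $[E_j,F_j]$ is self-adjoint. Hence
\begin{equation}
\label{eqbracket}
[E_j,F_j]=h_\al,\qquad [E_j,F_k]\in\fm\quad (j\ne k).
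\end{equation}
Since $E_jv=0$ and $\fm$ preserves $\C v$, the Gram matrix $\Gamma_{jk}=(F_jv,F_kv)$ satisfies
\begin{equation}
\label{eqgram}
[E_j,F_k]v=\Gamma_{jk}v,\qquad \re\Gamma_{jk}=\ell_\al\delta_{jk}.
\end{equation}
In particular $\ell_\al\ge0$. The operators $P_{\al,k}=(E_k+F_k)/\sqrt2$, together with an orthonormal basis of $\fa$, form an orthonormal basis of $\fp$, which we call {\it adapted}. By \eqref{eqgram} we have the following.

\medskip
{\bf (T)} The vectors $X_{P_{\al,k}}(x_0)=F_kv/\sqrt2$ with $\ell_\al>0$ form an orthogonal basis of $T_{x_0}M(\fg)$, and their squared lengths are $\ell_\al/2$. The fields of all other elements of the adapted basis vanish at $x_0$.
\medskip

If $\fg$ is simple, its Weyl group acts irreducibly on $\fa^*$, and $\la\neq0$. This gives a second fact that we shall use repeatedly.

\medskip
{\bf (W)} If $\fg$ is simple, every restricted root is conjugate under the Weyl group to a positive root $\al$ with $\ell_\al>0$.

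\section{The state manifolds of self-adjoint detection schemes}
\label{secmain}

Each row of Table \ref{tab} gives a real simple Lie algebra $\fg$ and an irreducible complex representation $V$. We fix a Cartan decomposition of $\fg$ and a scalar product on $V$ for which $\fp$ is self-adjoint and $\fk$ is anti-Hermitian. Then $\fg$ is proximal, and $M(\fg)$ is determined up to a unitary map. We call these manifolds {\it basic}. The fourth column gives their familiar descriptions; a few members of the list coincide.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Type & $\fg$ & $V$ & $M(\fg)$ & $\dim_\R\fp$\\
\hline
C & complex simple & nontrivial, & coherent states & $\dim_\C\fg$\\
 & & complex linear & (highest weight orbit) & \\
\hline
R1 & $sl(n,\R)$ & $\wedge^k\C^n$, $0<k<n$ & $k$-planes in $\R^n$ & $\frac{n(n+1)}2-1$\\
R2 & $so(n,n)$, $n\ge4$ & $\C^{2n}$ & $(S^{n-1}\times S^{n-1})/\pm$ & $n^2$\\
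R3 & $so(n,n)$, $n\ge4$ & half-spin, $\C^{2^{n-1}}$ & $SO(n)$ & $n^2$\\
R4 & split $e_6$ & $\C^{27}$ & dimension $16$ & $42$\\
R5 & split $e_7$ & $\C^{56}$ & dimension $27$ & $70$\\
\hline
Q1 & $su(n,n)$, $n\ge2$ & $\C^n\oplus\C^n$ & $\{[z,w]:\|z\|=\|w\|\}$ & $2n^2$\\
Q2 & $so(n+2,n)$, $n\ge3$ & half-spin, $\C^{2^n}$ & $SO(n+2)/SO(2)$ & $n(n+2)$\\
\hline
\end{tabular}
\caption{The basic manifolds.}
\label{tab}
\end{table}

\begin{theorem}
\label{thlist}
For a full compact connected submanifold $M\subset PV$ of positive dimension the following are equivalent.

(i) $M$ is a state manifold of some self-adjoint scheme.

(ii) $M$ is invariant for some self-adjoint scheme with $H=0$, such that on $M$ we have $\G=\G_{out}=\frac12\Delta_g$ for a homogeneous Riemannian metric $g$.

(iii) $M$ is unitarily equivalent to a Segre product of one or more basic manifolds.
\end{theorem}

\begin{cor}
\label{cortop}
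A state manifold $M$ of a self-adjoint scheme has $\pi_1(M)\ne0$ or $\pi_2(M)\ne0$. In particular, it is never a sphere of dimension at least $3$, a quaternionic projective space, the Cayley plane, or a simply connected compact Lie group.
\end{cor}

The metric in (ii) need not be the one induced from $PV$. Let us call a basic manifold {\it symmetric} in the following two cases.

(a) It has one of the types R1--R5. These are the real points of the minuscule varieties of types $A$, $D$, $E$.

(b) It has type C, and the highest weight is $k\omega_s$ with $k\ge1$, where the simple root $\al_s$ has coefficient $1$ in the highest root. These are the irreducible compact Hermitian symmetric spaces in their equivariant holomorphic embeddings.

\begin{theorem}
\label{thFS}
Let $M\subset PV$ be a full compact connected submanifold of positive dimension, and let $\Delta_M$ be the Laplace--Beltrami operator of the induced Fubini--Study metric.

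(i) There is a self-adjoint scheme leaving $M$ invariant with $\G=\frac12\Delta_M$ on $M$ if and only if $M$ is unitarily equivalent to a Segre product of symmetric basic manifolds.

(ii) Let $M$ be such a product, with the algebras $\fg_i=\fk_i\oplus\fp_i$ acting on $V$. There are constants $c_i>0$ such that a self-adjoint scheme with traceless couplings has the property in (i) if and only if $H$ is a scalar, all $L_j$ lie in $\bigoplus\fp_i$, and
\begin{equation}
\label{eqframe}
\sum_j\bigl[\tr(L_jP)\bigr]^2=\sum_ic_i\tr (P_i^2)\qquad\text{for all } P=\sum_i P_i,\ P_i\in\fp_i .
\end{equation}
For all these schemes $\G=\G_{out}$ on $M$. The least possible number of couplings is $\sum_i\dim\fp_i$.
\end{theorem}

\begin{remark}
For $M=PV$ the space $\fp$ consists of all traceless self-adjoint matrices, and $c=2$. Thus the BM of a $d$-level system requires $d^2-1$ self-adjoint couplings, and all schemes are obtained from the Gell-Mann matrices by an isometric mixing of the channels. The case $d=2$, $N=3$ is Proposition 3.3 of \cite{Kol}.
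\end{remark}

\section{Reduction to a condition on Casimir operators}
\label{secred}

We first show that a state manifold necessarily has a large symmetry group.

\begin{prop}
\label{propstructure}
Let $M$ be a full state manifold of a self-adjoint scheme, and let $\fg$ be the algebra of all traceless elements of $\fs(M)$. Then $\fg$ is closed under adjoints and proximal, and $M=M(\fg)$. Moreover,
\begin{equation}
\label{eqmember}
L_j\in\fp,\qquad \sum_jL_j^2\in\fp+\R\1,\qquad H\in i\fk+\R\1 .
\end{equation}
\end{prop}

\begin{proof}
Write $\fs_0$ for the traceless part of $\fs(M)$. For the moment let $\fg=\fs_0\cap\fs_0^*$; we show at the end that $\fg=\fs_0$. All $L_j$ lie in $\fp$, so by nondegeneracy
\begin{equation}
\label{eqspan}
T_xM=\{X_P(x):P\in\fp\},\qquad x\in M .
\end{equation}
The orbits of $G$ in $M$ are therefore open, and $G$ is transitive on $M$. By \eqref{eqlimit} there is a point $x_0=[v]\in M$ with $v\in V_\la$ and $\|v\|=1$.

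The space $\fp$ is spanned by $\fa$ and the operators $F+F^*$ with $F\in\bar\fn$. So \eqref{eqspan} gives $T_{x_0}M=\bar\fn v$, which is orthogonal to $V_\la$. For $Z\in\fm$ the tangent vector $Zv-\langle Z\rangle_{x_0}v$ lies in $V_\la$, and hence it is zero. Thus $\fm\oplus\fa\oplus\fn$ preserves the line $\C v$.

Since $Gx_0$ spans $V$, the Poincar\'e--Birkhoff--Witt theorem shows that $V$ is spanned by $v$ and its images under products of elements of $\bar\fn$. Consequently $V_\la=\C v$. If a subspace of $V$ is $\fg$-invariant, so is its orthogonal complement. One of the two contains $V_\la$, and so equals $V$. Hence $\fg$ acts irreducibly.

An irreducible Lie algebra of traceless operators is semisimple, because by Lie's theorem its radical acts by scalars. This applies to both $\fg$ and $\fs_0$. A compact simple ideal of $\fg$ would lie in $\fm$. Being equal to its commutator, it would annihilate $v$, and being an ideal, it would then annihilate $V$. So $\fg$ is proximal and $M=M(\fg)$.

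We now use the theorem of Karpelevich and Mostow \cite{Mos}: a Cartan involution of a semisimple subalgebra of a real semisimple Lie algebra extends to a Cartan involution of the whole algebra. Let $\theta$ be such an extension to $\fs_0$ of the involution $A\mapsto-A^*$ of $\fg$. There is a scalar product on $V$ in which the adjoint of every $A\in\fs_0$ is $-\theta A$. It defines the same adjoints on the irreducible algebra $\fg$ as the original product, so the two are proportional by Schur's lemma. Thus $\fs_0^*=\fs_0$ and $\fg=\fs_0$.

Finally, $iH+\sum L_j^2\in\fg+\C\1$ by Proposition \ref{propinv}. Taking the self-adjoint and anti-Hermitian parts gives \eqref{eqmember}.
\end{proof}

Let $\fg=\bigoplus\fg_i$ be proximal and let $\{P_a\}$ be an orthonormal basis of $\fp$. To a real quadratic form $q$ on $\fp$ with the matrix $(q_{ab})$ we attach an operator and a tensor field on $M(\fg)$:
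\[
S_q=\sum q_{ab}P_aP_b,\qquad a_q=\sum q_{ab}X_{P_a}\otimes X_{P_b}.
\]
Both depend linearly and $K$-equivariantly on $q$. The {\it form of a scheme} with $L_j\in\fp$ is $q(P)=\sum_j(L_j\cdot P)^2$. For this form $S_q=\sum L_j^2$, and $a_q$ is the diffusion matrix of the filter.

The $K$-modules $\fp_i$ are irreducible, nontrivial and pairwise inequivalent. So the average of any $q$ over $K$ is
\begin{equation}
\label{eqaverage}
\bar q(P)=\sum_ic_i|P_i|^2,\qquad\text{and}\qquad S_{\bar q}=\sum_ic_i\Omega_i ,
\end{equation}
where $P_i$ now denotes the component of $P$ in $\fp_i$, and $\Omega_i$ is the sum of the squares of an orthonormal basis of $\fp_i$.

\begin{prop}
\label{propcasimir}
Under the assumptions of Proposition \ref{propstructure}, every $\Omega_i$ is a scalar operator.
\end{prop}

\begin{proof}
Let $q$ be the form of the scheme. It is nonnegative, and by nondegeneracy it does not vanish identically on any $\fp_i$. Hence all $c_i$ in \eqref{eqaverage} are positive. Let us average the second inclusion in \eqref{eqmember} over $K$. Since $\fp$ has no nonzero $K$-fixed vectors, we find that $\sum c_i\Omega_i$ is a scalar. The operators $\Omega_i$ act on different tensor factors, so each of them is a scalar.
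\end{proof}

\section{Representations with a scalar partial Casimir operator}
\label{seccas}

In this section $\fg$ is simple and proximal, and $\Omega$ is the sum of the squares of an orthonormal basis of $\fp$. The operator $\Omega$ commutes with $K$, and $Kv$ spans $V$. So $\Omega$ is a scalar if and only if $v$ is its eigenvector. In the adapted basis we get
\[
\Omega v\in\C v+\frac12\sum_{\al>0}y_\al,\qquad y_\al=\sum_{k=1}^{m_\al}F_k^2v\in V_{\la-2\al}.
\]
Therefore $\Omega$ is a scalar if and only if all $y_\al$ vanish. The length of $y_\al$ can be computed exactly.

\begin{prop}
\label{propidentity}
For a positive root $\al$, with $m=m_\al$ and $\ell=\ell_\al$,
\begin{equation}
\label{eqidentity}
\|y_\al\|^2=\ell\Bigl(m(m-2)|\al|^2+\sum_{j,k}\bigl|[F_j,F_k]\bigr|^2\Bigr)+2\sum_{j,k}\Gamma_{jk}^2 .
\end{equation}
Consequently $y_\al=0$ exactly in the following cases:

(0) $\ell=0$;

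(1) $m=1$ and $2\ell=|\al|^2$;

(2) $m=2$, $[F_1,F_2]=0$, and $F_1v$, $F_2v$ are linearly dependent over $\C$.
\end{prop}

\begin{proof}
Put $Z_{jk}=[E_j,F_k]$. By \eqref{eqgram},
\[
E_jF_k^2v=Z_{jk}F_kv+F_kZ_{jk}v=[Z_{jk},F_k]v+2\Gamma_{jk}F_kv .
\]
Since $[Z_{jk},F_k]\in\fg_{-\al}$, the second formula in \eqref{eqgram} gives
\[
\re\bigl(F_jv,[Z_{jk},F_k]v\bigr)=\ell\,F_j\cdot[Z_{jk},F_k]=-\ell\re\tr Z_{jk}^2 .
\]
The matrix $\Gamma$ is Hermitian, so $\sum\Gamma_{jk}^2$ is real. Hence
\[
\|y_\al\|^2=\sum_{j,k}(F_jv,E_jF_k^2v)=-\ell\sum_{j,k}\re\tr Z_{jk}^2+2\sum_{j,k}\Gamma_{jk}^2 .
\]
By \eqref{eqbracket}, $\tr Z_{jj}^2=|\al|^2$. For $j\ne k$ the operator $Z_{jk}$ is anti-Hermitian, so $-\tr Z_{jk}^2=|Z_{jk}|^2$. By the Jacobi identity,
\[
|Z_{jk}|^2=F_k\cdot[F_j,[E_j,F_k]]
=F_k\cdot\bigl(-[h_\al,F_k]+[E_j,[F_j,F_k]]\bigr)=|\al|^2+\bigl|[F_j,F_k]\bigr|^2 .
\]
Summing over $j$ and $k$ proves \eqref{eqidentity}.

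If $\ell=0$, all $F_kv$ vanish. Let $\ell>0$. The sum $\sum\Gamma_{jk}^2=\tr(\Gamma\Gamma^T)$ is nonnegative, being the trace of a product of two positive semidefinite matrices. So $y_\al\neq0$ for $m\ge3$. For $m=2$ the entry $\Gamma_{12}$ is purely imaginary and $\sum\Gamma_{jk}^2=2\det\Gamma$, which gives (2). For $m=1$ the right side of \eqref{eqidentity} is $\ell(2\ell-|\al|^2)$, which gives (1).
\end{proof}

\begin{prop}
\label{propclass}
The operator $\Omega$ is a scalar if and only if $(\fg,V)$ is, up to isomorphism, in Table \ref{tab} or one of the pairs
\begin{equation}
\label{eqextra}
(sp(2n,\R),\ \C^{2n}),\ n\ge2,\qquad (so(n+1,n),\ \text{\rm spin}),\ n\ge3 .
\end{equation}
The manifolds $M(\fg)$ of the pairs \eqref{eqextra} are basic, of types R1 and R3 respectively.
\end{prop}

\begin{proof}
Suppose that $\Omega$ is a scalar and $\ell_\al>0$. By Proposition \ref{propidentity}, $m_\al\le2$ and $\fg_{-\al}$ is commutative. Then $2\al$ is not a root. Indeed, for $0\ne Z\in\fg_{-2\al}$ the representation theory of $sl_2$ gives $0\neq[E_1,Z]\in\fg_{-\al}$. Hence $Z\cdot[F_1,[E_1,Z]]=|[E_1,Z]|^2>0$, which contradicts commutativity. By (W), the restricted root system is reduced and all its multiplicities are at most $2$.

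The table of restricted root multiplicities (\cite{Ara}; \cite{Hel}, Chapter X, Table VI) shows that the noncompact simple algebras with these two properties are the complex ones, the split ones, and
\[
su(n,n)\ (n\ge2),\qquad so(n+2,n)\ (n\ge3),\qquad e_{6(2)} .
\]
It remains to find the suitable representations of these algebras.

All of them are quasi-split, that is, $\fm$ is commutative. So $\fm\oplus\fa$ is a Cartan subalgebra, and $V_\la$ is the highest weight line for every irreducible $V$. Let $\Lambda$ be the highest weight of $V$ as a module over $\fg_\C=\fg\otimes_\R\C$. Complex conjugation acts on the roots of $\fg_\C$ by an involution $\tau$ of the Dynkin diagram. It is trivial in the split case, it exchanges the two components in the complex case, and it is nontrivial in the three remaining cases.

If $m_\al=1$, then $\al$ is the restriction of one root $\beta=\tau\beta$, and $2\ell_\al/|\al|^2=\Lambda(\beta^\vee)$. If $m_\al=2$, then $\al$ is the restriction of two roots $\beta\ne\tau\beta$. In this case the complex span of $F_1v$ and $F_2v$ is that of $f_\beta v$ and $f_{\tau\beta}v$, where $f_\beta$ is a root vector for $-\beta$. These two vectors have different weights, so they are dependent only when one of them vanishes. Moreover $[F_1,F_2]=0$, since $2\al$ is not a root. By Proposition \ref{propidentity}, $\Omega$ is therefore a scalar if and only if, for all positive roots $\beta$ of $\fg_\C$,
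\begin{equation}
\label{eqcomb}
\Lambda(\beta^\vee)\le1\ \text{ if }\tau\beta=\beta,\qquad
\Lambda(\beta^\vee)\,\Lambda((\tau\beta)^\vee)=0\ \text{ if }\tau\beta\ne\beta .
\end{equation}
We solve \eqref{eqcomb} for $\Lambda\neq0$, in the notation of \cite{Bou}.

{\it Complex algebras.} Here $\Lambda=(\Lambda',\Lambda'')$. The highest root shows that $\Lambda'=0$ or $\Lambda''=0$, and this is also sufficient. So the representation is complex linear or antilinear. Passing to the conjugate algebra if necessary, we get type C.

{\it Split algebras.} Here \eqref{eqcomb} says that $\Lambda$ is minuscule. The minuscule weights are all $\omega_k$ for $A_n$, $\omega_n$ for $B_n$, $\omega_1$ for $C_n$, $\omega_1,\omega_{n-1},\omega_n$ for $D_n$, $\omega_1,\omega_6$ for $E_6$, and $\omega_7$ for $E_7$. Up to automorphisms this gives R1--R5 and \eqref{eqextra}.

In the three remaining cases $\fg_\C$ is simple and simply laced, and $\tau$ fixes the highest root. So $\Lambda$ is again minuscule, and only the second condition in \eqref{eqcomb} has to be checked.

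{\it The algebra $su(n,n)$.} Here $\tau(e_i-e_j)=e_{2n+1-j}-e_{2n+1-i}$. The root $\beta=e_1-e_{2n-1}$, with $\tau\beta=e_2-e_{2n}$, excludes $\omega_k$ for $2\le k\le2n-2$. The weight $\omega_1$ is nonzero on both $\beta$ and $\tau\beta$ only for the fixed root $\beta=e_1-e_{2n}$. So $\omega_1$ and its image $\omega_{2n-1}$ satisfy \eqref{eqcomb}. This is Q1.

{\it The algebra $so(n+2,n)$.} The type is $D_{n+1}$, and the pairs $\{\beta,\tau\beta\}$ with $\beta\neq\tau\beta$ are $\{e_i\pm e_{n+1}\}$. The pair with $i=1$ excludes $\omega_1=e_1$. A half-spin weight $\frac12(e_1+\dots+e_n\pm e_{n+1})$ is orthogonal to one root of each pair. This is Q2.

{\it The algebra $e_{6(2)}$.} The root $\beta=\al_1+\al_2+2\al_3+2\al_4+\al_5+\al_6$ is not fixed by $\tau$. Both $\beta$ and $\tau\beta$ contain $\al_1$ and $\al_6$, so $\omega_1$ and $\omega_6$ are excluded.

Finally, the pairs \eqref{eqextra} are the restrictions of $(sl(2n,\R),\C^{2n})$ and of $(so(n+1,n+1),\text{half-spin})$. By \eqref{eqlimit} the manifold of the smaller algebra lies in that of the larger one. By (T) both have the same dimension, $2n-1$ in the first case and $n(n+1)/2$ in the second. So they coincide.
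\end{proof}

\section{Homodyne detections leading to the BM of a homogeneous metric}
\label{secBM}

Let $\fg=\bigoplus\fg_i$ be proximal and let $c_i>0$. The {\it isotropic scheme} with the weights $c_i$ has $H=0$, and its couplings are the elements of orthonormal bases of the spaces $\fp_i$, multiplied by $\sqrt{c_i}$. Its form is $q(P)=\sum c_i|P_i|^2$.

\begin{prop}
\label{propiso}
If all $\Omega_i$ are scalars, then $M(\fg)$ is a state manifold of the isotropic scheme. On $M(\fg)$ we have $\G=\G_{out}=\frac12\Delta_g$, where $g=a_q^{-1}$ is a $K$-invariant metric.
\end{prop}

\begin{proof}
The operator $D=\sum c_i\Omega_i$ is a scalar, so $X_D=0$ and $M(\fg)$ is invariant. The tensor $a_q$ is $K$-invariant and, by (T), positive definite. The $g$-gradient of a function $f$ is $\sum(X_{L_j}f)X_{L_j}$. Therefore
\[
\frac12\Delta_g-\G_{out}=\frac12\sum_j(\dv X_{L_j})X_{L_j},\qquad
\G-\G_{out}=2\sum_j\langle L_j\rangle X_{L_j},
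\]
where the divergence is taken on $(M(\fg),g)$. The two vector fields on the right do not depend on the choice of the bases and are $K$-invariant. So it is enough to show that they vanish at $x_0$, and we may use adapted bases.

For $L\in\fa$ we have $X_L(x_0)=0$. Let $L=E_k+F_k$. Then $\langle L\rangle_{x_0}=0$, because $Lv\in V_{\la-\al}$. To find the divergence, write $L=(F_k-E_k)+2E_k$. The first term lies in $\fk$, so its field is a Killing field and has zero divergence. The field $X_{E_k}$ vanishes at $x_0$, so its divergence there is the trace of its linearization. This linearization is the restriction to $T_{x_0}M(\fg)$ of the action of $E_k$ on $V/\C v$, which is nilpotent. Hence $\dv X_L(x_0)=0$, and every term of both sums vanishes at $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlist}]
It is clear that (ii) implies (i). By Propositions \ref{propstructure}, \ref{propcasimir} and \ref{propclass}, (i) implies (iii). By Propositions \ref{propclass} and \ref{propiso}, (iii) implies (ii).
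\end{proof}

\begin{proof}[Proof of Corollary \ref{cortop}]
By Theorem \ref{thlist} it is enough to consider a basic manifold $M$. If $\fg$ is not split, by (W) there is a root with $m_\al=2$ and $\ell_\al>0$. By Proposition \ref{propidentity} and \eqref{eqgram}, the operators $F_1$ and $F_2$ commute and $F_2v=\pm iF_1v$. Hence
\[
e^{sF_1+tF_2}v=e^{(s\pm it)F_1}v,\qquad s,t\in\R .
\]
As $F_1$ is nilpotent, the map $z\mapsto[e^{zF_1}v]$ extends to a nonconstant holomorphic map of the Riemann sphere to $PV$, with image in $M$. This map is not contractible even in $PV$, so $\pi_2(M)\ne0$.

If $\fg$ is split, then $V$ is the complexification of a real representation, and $M$ lies in the corresponding real projective space. For a root with $\ell_\al>0$ we have $F_1v\ne0$ and $F_1^2v=0$. So $M$ contains the real projective line through $[v]$ and $[F_1v]$. This line is not contractible in the real projective space, so $\pi_1(M)\ne0$.

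All the manifolds named in the corollary have $\pi_1=\pi_2=0$.
\end{proof}

\section{Homodyne detections leading to the BM of the Fubini--Study metric}
\label{secFS}

The uniqueness in Theorem \ref{thFS} comes from the fact that the diffusion matrix determines the form of the scheme.

\begin{prop}
\label{propinj}
Let $\fg$ be proximal and let $q$ be a real quadratic form on $\fp$. If $a_q=0$ everywhere on $M(\fg)$, then $q=0$.
\end{prop}

\begin{proof}
Let $\pi:\fp\to T_{x_0}M(\fg)$ be the map $P\mapsto X_P(x_0)$. The value of $a_q(x_0)$ on a covector $\xi$ is $q(\pi^T\xi)$. By (T), the range of $\pi^T$ is the span $\fp_+$ of the $P_{\al,k}$ with $\ell_\al>0$. By equivariance, $q$ vanishes on the cone $\mathcal C=\Ad(K)\fp_+$.

Suppose first that $\fg$ is simple. The operators $E_k,F_k,h_\al$ span a copy of $sl(2,\R)$, in which $P_{\al,k}$ is conjugate to a nonzero multiple of $h_\al$ by an element of $K$. The Weyl group is also realized in $K$. By (W), $h_\al\in\mathcal C$, and thus $q(h_\al)=0$, for every root $\al$.

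Let $\al_1,\dots,\al_s$ be the consecutive vertices of a path in the Dynkin diagram of the restricted root system. Their sum is a root. Writing $q(\cdot,\cdot)$ for the polar form, we get
\[
\sum_{a<b}q(h_{\al_a},h_{\al_b})=0 .
\]
Induction on $s$ gives $q(h_{\al_1},h_{\al_s})=0$. Since the diagram is connected, $q$ vanishes on $\fa$. The same argument applies to every $K$-translate of $q$. As $\fp=\Ad(K)\fa$, we conclude that $q=0$.

In general $\mathcal C=\mathcal C_1+\dots+\mathcal C_r$, where $\mathcal C_i$ is the cone of the ideal $\fg_i$. By the simple case $q$ vanishes on each $\fp_i$. Hence its polar form vanishes on $\mathcal C_i\times\mathcal C_j$ for $i\neq j$. Since $\mathcal C_i$ spans $\fp_i$, we get $q=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thFS}]
Let $g_M$ be the induced metric. Suppose that $\G=\frac12\Delta_M$ on $M$. Then $M$ is a state manifold. Let $\fg=\bigoplus\fg_i$ be the algebra of Proposition \ref{propstructure}, and write $\fp(M)$ for its self-adjoint part, which depends only on $M$. The form $q$ of the scheme satisfies $a_q=g_M^{-1}$. The group $K$ is unitary and so preserves $g_M$. Hence also $a_{\bar q}=g_M^{-1}$, and $q=\bar q$ by Proposition \ref{propinj}.

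By (T) and \eqref{eqaverage}, the eigenvalues of $a_{\bar q}(x_0)$ with respect to $g_M$ are the numbers $c_i\ell_\al/2$, where $\al$ runs over the positive roots of $\fg_i$ with $\ell_\al>0$. They must all equal $1$. Therefore, for each $i$,
\begin{equation}
\label{eqone}
\text{the numbers $\ell_\al$ of $\fg_i$ take exactly one positive value $\ell_i$,}
\end{equation}
and $c_i=2/\ell_i$. In particular $q$ is determined by $M$ and is positive definite on $\fp(M)$.

Let us test \eqref{eqone} on the pairs of Proposition \ref{propclass}.

For type C the restricted roots are the roots of $\fg_i$, and $\la$ is the highest weight. If $\la$ has positive products with two simple roots, its product with the highest root exceeds both. So \eqref{eqone} forces $\la=k\omega_s$. Then $\ell_\al$ is proportional to the coefficient of $\al_s$ in $\al$, and \eqref{eqone} holds exactly when this coefficient is $1$ for the highest root.

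For R1--R5 all roots have the same length and the positive value of $\ell_\al$ is $|\al|^2/2$, so \eqref{eqone} holds.

For Q1 and the first pair in \eqref{eqextra} the restricted root system is $C_n$ and $\la=e_1$. The roots $2e_1$ and $e_1-e_2$ violate \eqref{eqone}. For Q2 and the second pair in \eqref{eqextra} the system is $B_n$ and $\la=\frac12\sum e_i$. The roots $e_1+e_2$ and $e_1$ violate \eqref{eqone}.

Thus \eqref{eqone} holds exactly for the symmetric entries of the table. This proves the necessity in (i).

Conversely, let $M$ be a Segre product of symmetric basic manifolds, with the algebras $\fg_i$ taken from the table. Consider the isotropic scheme with $c_i=2/\ell_i$. By (T), its form satisfies $a_q=g_M^{-1}$ at $x_0$, and hence everywhere. Proposition \ref{propiso} gives $\G=\G_{out}=\frac12\Delta_M$, which completes the proof of (i).

By the first part of the proof, the couplings of this scheme span $\fp(M)$, so $\fp(M)=\bigoplus\fp_i$. Also by the first part, every other scheme with $\G=\frac12\Delta_M$ has its couplings in $\fp(M)$ and has the same form. This is \eqref{eqframe}.

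Now take any scheme with $L_j\in\fp(M)$ satisfying \eqref{eqframe}. The terms of \eqref{eqgen} that involve the couplings depend only on the form. So along $M$
\[
\G=\G_{out}=\frac12\Delta_M-X_{iH}.
\]
The field $X_{iH}$ vanishes on $M$ if and only if all points of $M$ are eigenlines of $H$. Since $M$ is connected and full, this means that $H$ is a scalar. Finally, the left side of \eqref{eqframe} has rank at most $N$, so $N\ge\sum\dim\fp_i$. The isotropic scheme attains this bound.
\end{proof}

\section{Examples and games}
\label{secgames}

The smallest real example is the circle of real states of a qubit, with the couplings $\sigma_1$ and $\sigma_3$. Its Segre powers are tori. So the BM on a torus, obtained in \cite{Kol} with anti-Hermitian couplings, can also be produced by measuring observables.

The corresponding circle of coherent states of spin $1$ shows how the classification works. It is preserved by the flows of the spin operators $J_1$ and $J_3$. However, $J_1^2+J_3^2=2-J_2^2$ is not a scalar, and the drift takes the state off the circle. By Propositions \ref{propstructure} and \ref{propcasimir}, no other self-adjoint scheme makes this circle a state manifold.

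Type R3 has a simple fermionic description. Let $\gamma_1,\dots,\gamma_n,\gamma_1',\dots,\gamma_n'$ be the Majorana operators of $n\ge4$ modes, and let $V$ be the even half of the Fock space. The $n^2$ observables $i\gamma_a\gamma_b'$ form an orthogonal basis of $\fp$ with equal norms. Suppose that they are measured with equal strengths, starting from a state in $M(\fg)$. Then, up to a rescaling of time, the filter is the BM on $SO(n)$ with its bi-invariant metric. By Theorem \ref{thFS}, no smaller set of observables does this on this manifold.

The game theory of \cite{Kol} applies to every manifold $M$ of Theorem \ref{thlist}. Let us use an isotropic scheme, with its metric $g$, and let two players control the Hamiltonian
\[
H=H_0+u_1H_1+u_2H_2,\qquad |u_1|\le U_1,\quad |u_2|\le U_2,
\]
where $U_1,U_2>0$. By Propositions \ref{propinv} and \ref{propstructure}, $M$ stays invariant for all values of the controls if and only if $H_0,H_1,H_2\in i\fk+\R\1$. Here $\fk$ consists of all traceless anti-Hermitian operators in $\fs(M)$. If the first player maximizes and the second minimizes a payoff with the running part $\langle J\rangle$ and the terminal part $\langle J_T\rangle$, the HJB-Isaacs equation on $M$ is
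\[
\frac{\pa S}{\pa t}+\frac12\Delta_gS-X_{iH_0}S+U_1|X_{iH_1}S|-U_2|X_{iH_2}S|+\langle J\rangle=0,
\qquad S(T)=\langle J_T\rangle .
\]
Its Hamiltonian function is continuous, and it is Lipschitz in the gradient. So by Theorem 5.1 of \cite{Kol} the equation has a unique mild solution in $C([0,T],C^1(M))$. In the fermionic example the admissible Hamiltonians are the real combinations of $\1$, $i\gamma_a\gamma_b$ and $i\gamma_a'\gamma_b'$ with $a\ne b$. The game then takes place in dimension $n(n-1)/2$ and uses $n^2$ detectors. The Gell-Mann scheme on the same Hilbert space leads to dimension $2^n-2$ and uses $4^{n-1}-1$ detectors.

\section{Homodyne detections with arbitrary coupling operators}
\label{secgeneral}

Without self-adjointness the obstruction of Section \ref{secred} disappears, and only homogeneity remains.

\begin{theorem}
\label{thgeneral}
A compact connected manifold of positive dimension is diffeomorphic to a state manifold of some scheme if and only if a compact Lie group acts on it transitively. In this case the embedding and the scheme can be chosen so that $H=0$, the couplings are anti-Hermitian, and the filter is the BM of the induced metric.
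\end{theorem}

\begin{proof}
Let $M$ be a state manifold. Replace $V$ by the span of $M$, which is preserved by all $L_j$. Let $\fs_0$ be the traceless part of $\fs(M)$, $\mathfrak r$ its radical, and $G_0$ the corresponding connected group. By nondegeneracy $G_0$ is transitive on $M$. So a $G_0$-invariant subspace of $V$ whose projectivization meets $M$ must be the whole of $V$.

For an operator $Z$, let $W_r(Z)$ be the span of its eigenvectors whose eigenvalues have real part $r$. The Jordan form shows that every limit point of $e^{tZ}x$, as $t\to+\infty$, lies in some $PW_r(Z)$.

The ideal $[\fs_0,\mathfrak r]$ consists of nilpotent operators (\cite{Bou}, Chapter I, \S5). Suppose that it is nonzero. Then the last nonzero term $\mathfrak b$ of its derived series is a commutative ideal of $\fs_0$. Taking limit points successively for the elements of a basis of $\mathfrak b$, we find a point of $M$ in the common kernel of $\mathfrak b$. This kernel is $G_0$-invariant, so it equals $V$, a contradiction.

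Hence $\mathfrak r$ is central, and $\fs_0=\mathfrak r\oplus\mathfrak l$ with $\mathfrak l$ semisimple. For $Z\in\mathfrak r$ the spaces $W_r(Z)$ are $G_0$-invariant, and the projectivization of one of them meets $M$. So this space is $V$, and $r=0$ since $Z$ is traceless. Thus the commuting operators in $\mathfrak r$ are diagonalizable with imaginary eigenvalues. The closure $T$ of $\exp\mathfrak r$ is therefore a compact torus preserving $M$.

Choose an auxiliary scalar product on $V$ for which $\mathfrak l$ is closed under adjoints, and let $KAN$ be the Iwasawa decomposition of the corresponding group. By \eqref{eqlimit} there is a point $x_0\in M$ fixed by $AN$. Then $M=G_0x_0=TKx_0$, and the group $TK$ is compact.

Conversely, let a compact Lie group $K$ act transitively on $M$. Take a basis $Z_j$ of its Lie algebra that is orthonormal for an invariant scalar product, and let $X_j$ be the corresponding fields on $M$. The metric $g$ with $g^{-1}=\sum X_j\otimes X_j$ is $K$-invariant. The $X_j$ are Killing fields, so $\Delta_g=\sum X_j^2$.

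By the equivariant Nash theorem \cite{MS}, there are an orthogonal representation $\rho$ of $K$ on some $\R^n$ and an equivariant isometric embedding $f:(M,g)\to\R^n$. By transitivity $\|f\|$ is a constant $R$. The map $x\mapsto[1,f(x)]$ embeds $M$ in $P(\C\oplus\C^n)$, with the induced metric $g/(1+R^2)$. Take $H=0$ and $L_j=\sqrt{1+R^2}\,(0\oplus d\rho(Z_j))$. Then $L_j+L_j^*=0$ and $D=0$. By \eqref{eqgen}, $\G=\frac12(1+R^2)\Delta_g$ on $M$, which is the generator of the BM of the induced metric.
\end{proof}

\section{Conclusions}
\label{conc}

For finite-dimensional systems and ideal detectors we have found all compact connected manifolds of pure states on which a homodyne filter can be nondegenerate. For self-adjoint couplings they were found together with their embeddings, and for arbitrary couplings up to diffeomorphism. Every one of them carries a filter that is a BM. For self-adjoint couplings we have also found all cases in which the metric is the induced one, and all schemes producing it.

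We have not described all the metrics whose BM can be obtained on a given basic manifold. By Propositions \ref{propstructure} and \ref{propinj}, this is now a question about quadratic forms on $\fp$. It would be interesting to know, in particular, whether every such metric on a complex projective space is homogeneous.

Two other extensions remain open. One may replace nondegeneracy by H\"ormander's condition, and then the top weight space need no longer be a line. One may also allow imperfect detectors, which leads to manifolds of mixed states. Finally, the question in \cite{Kol} about the least number of couplings needed for nondegeneracy alone is different from the count in Theorem \ref{thFS}, and is not settled here.

\end{document}
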